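# Hyperparameter Tuning without a Total Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best of a random number of runs of an $\varepsilon$-differentially private algorithm can be released with privacy $O(\varepsilon)$, however large the expected number of runs. This guarantee assumes that outputs are totally ordered. We ask what happens when models are compared in pairs by a judge whose verdicts may contain cycles. The tuner must now return a run that loses by margin at most $\alpha$ to every rule for choosing among $k$ fresh runs. For $\varepsilon\le\alpha\le 1/36$ and large $k$, we show that the optimal pure guarantee is $\Theta(\varepsilon\log k/\alpha)$, and no increase in the number of runs improves it. At every Rényi order $\lambda>1$, the optimal guarantee for subexponentially many runs is $\Theta(\min\{\lambda\varepsilon^2/\alpha^2,\varepsilon/\alpha\}\log k)$. At order $\lambda=1$ the dependence on $k$ and $\alpha$ vanishes, and $\varepsilon^2$ is achievable. Finally, if the judge is an average of rankings, then the pure privacy cost is again independent of $k$.

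## 1 Introduction

Training a model with differential privacy (DP) usually involves many runs with different hyperparameters, of which one is published. Liu & Talwar (2019) and Papernot & Steinke (2022) showed that the unpublished runs are cheap. If each run is $\varepsilon$-DP and the number of runs is suitably randomized, then publishing the best run is $3\varepsilon$-DP, or even $2\varepsilon$-DP.

To make sense of "best," these theorems assume a total order on the outputs. Papernot & Steinke regard this as no loss of generality, and that is so whenever quality is a number attached to each run. However, generative models are often chosen by head-to-head comparison. The judge may be a human rater, another model, or a majority vote over benchmarks. Such a judge can prefer $a$ to $b$, $b$ to $c$, and $c$ to $a$. There is then no best run. There is still a distribution over runs that no alternative beats on average, known as a maximal lottery (Fishburn, 1984) or von Neumann winner (Dudík et al., 2015).

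*Does tuning still cost only a constant factor in privacy when the runs cannot be ranked?* We show that in general it does not, and we determine the cost.

### 1.1 Our Contributions

We call a tuner $(k,\alpha)$-competitive if no challenger who inflates the probabilities of a single run by a factor of at most $k$ beats it by an expected margin above $\alpha$. This covers every way of choosing among $k$ runs. For a total order, the Liu–Talwar algorithm meets this goal with $3\varepsilon$-DP.

- **We show that the total order cannot be dropped.** For general judges, every competitive tuner has privacy loss $\Omega(\varepsilon\log k/\alpha)$, whatever its budget of runs. A loss of order $\log k$ remains even if the tuner only has to win 1% of its comparisons.

- **We give tuners that are optimal at every Rényi order above one.** For large $k$, our upper and lower bounds agree up to absolute constants in their dependence on $k$, $\alpha$, $\varepsilon$ and $\lambda$. We also treat $\rho$-zCDP base algorithms, such as noisy gradient descent, where the answer is $\Theta(\rho\log^2k/\alpha^2)$.

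- **We identify two settings in which the cost is independent of $k$.** In KL divergence, tuning against any judge costs at most $\varepsilon^2$. If each comparison is decided by a random rater who has a consistent ranking, then $O(\varepsilon/\alpha^2)$-DP is achievable.

### 1.2 Background and Related Work

Two datasets are neighbours if they differ in one record. Write $\mathrm D_\lambda(P\|P')=\frac1{\lambda-1}\log\sum_yP(y)^\lambda P'(y)^{1-\lambda}$, extended by continuity to $\lambda=1$ (KL divergence) and $\lambda=\infty$. An algorithm $A$ is $(\lambda,\varepsilon)$-RDP if $\mathrm D_\lambda(A(x)\|A(x'))\le\varepsilon$ for all neighbours $x,x'$ (Mironov, 2017). The case $\lambda=\infty$ is pure $\varepsilon$-DP (Dwork et al., 2006). The algorithm is $\rho$-zCDP if it is $(\lambda,\rho\lambda)$-RDP for all $\lambda>1$ (Bun & Steinke, 2016).

The results of Liu & Talwar and Papernot & Steinke have been extended to interleaved selection and testing (Cohen et al., 2023), privacy profiles (Koskela et al., 2024), and ex-post guarantees (Ghazi et al., 2025). Selection in all of these works relies on an order. The known lower bounds also concern ordered outputs. Liu & Talwar show that a factor of about two is necessary. Talwar (2024) proves a tradeoff between privacy, failure probability and the number of runs, under which a constant factor is attainable given enough runs.

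A separate literature studies private voting and dueling bandits (e.g., Saha & Asi, 2024; Sakaue et al., 2026). There the candidates are public and the preferences are sensitive. Here the judge is public and the candidates carry the private information. To our knowledge, only composition bounds were available in this setting.

Our algorithms are assembled from known ideas. Sampling from multiplicative weights to solve a symmetric game goes back to Grigoriadis & Khachiyan (1995), and Gaboardi et al. (2014) use the privacy of such samples. We cap the weights as Domingo & Watanabe (2000) do. The regularized equilibrium we use is that of Munos et al. (2024), whose stability under changes to the *payoffs* is studied by Koriyama & Liang (2026). We need stability under changes to the *reference distribution*. Our result for rankings uses the sparsification argument of Charikar et al. (2025). Our lower bound combines a new hard instance with fingerprinting (Bun et al., 2014; Dwork et al., 2015).

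## 2 Motivation

We construct an example in which every run is private and the judge never sees the data, yet doing well requires publishing most of somebody's record.

The dataset is a table $x\in[q]^{n\times d}$ with one row per person. A run picks three hyperparameters uniformly at random: a person $i\in[n]$, a guess $r\in[q]^d$ for that person's row, and a column $j\in[d]$. It then applies randomized response to column $j$. Independently for each person $a$, the value $c_a$ is $x_{aj}$ with probability $\theta$ and is otherwise uniform. The output $y=(i,r,j,c)$ is $\varepsilon$-DP for $\varepsilon=\log\big(1+\frac{q\theta}{1-\theta}\big)$, which does not depend on $n$ or $d$.

The judge tests each run's row against the other run's column at the cell where they cross. The margin of $y$ over $y'$ is
$$J(y,y')=\mathbb I[r_{j'}=c'_i]-\mathbb I[r'_j=c_{i'}].$$

One run in $k=q^d$ guesses its row perfectly. To hold its own against such runs, a tuner must either guess well itself or submit a misleading column. Misleading columns are exponentially rare in $n$, so it must guess well.

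**Proposition 1.** *In this example, any $(k,\alpha)$-competitive tuner (Definition 2) that makes at most $N$ runs in expectation and is $\varepsilon'$-DP has*
$$\varepsilon'\ge\left(1-\frac{\alpha+\sqrt{\log N/(2n)}}{\theta}-\frac1{\log_2q}\right)\log k .$$

The proof is in Appendix D.1. For any $\alpha<1$ we can fix $\theta$ and $q$, and hence $\varepsilon$, so that $\varepsilon'\ge\frac{1-\alpha}2\log k$ once $n$ is large. Thus no tuner has a privacy overhead independent of $k$.

## 3 Our Results

### 3.1 Problem Formulation

As in Papernot & Steinke (2022), the base algorithm $Q:\mathcal X^n\to\mathcal Y$ draws random hyperparameters and trains a model. We take $\mathcal Y$ to be finite; no bound depends on its size.

A *judge* is a public function $J:\mathcal Y\times\mathcal Y\to[-1,1]$ with $J(y,z)=-J(z,y)$. We read $J(y,z)$ as the probability that $y$ is preferred to $z$, minus the probability of the reverse. We extend $J$ bilinearly to distributions. A *tuner with budget $N$* is given $J$, draws independent runs of $Q(x)$, at most $N$ in expectation, and returns one of them. Its output distribution $A(x)$ satisfies
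$$A(x)\le N\cdot Q(x)\quad\text{pointwise},\tag{1}$$
because the expected number of runs equal to $y$ is at most $N\cdot\mathbb P[Q(x)=y]$.

**Definition 2 (Competitive Tuner).** *Let $k\ge2$ and $\alpha\in(0,1)$. A tuner is $(k,\alpha)$-competitive if $J(B,A(x))\le\alpha$ for every dataset $x$ and every distribution $B\le k\cdot Q(x)$.*

By (1), the challenger $B$ can be any rule that picks one of $k$ runs, even a rule that inspects the raw data. With ties split evenly, the tuner wins against it with probability at least $(1-\alpha)/2$. For a total order this recovers the usual goal of reaching the top $1/k$ quantile (Appendix A.2).

### 3.2 Strawman approach: turn the judge into a score

One could rank the runs by a fixed public score and apply the existing theorems. This is private but not competitive: in rock–paper–scissors, the top-ranked option loses to a challenger every time.

One could instead score $y$ by its margin $J(y,Q(x))$ over a fresh run. That order depends on the data, so the existing theorems do not apply. In Section 2 its maximizers are exactly the runs that contain a complete record.

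Finally, one could treat all runs as published and use composition. The cost is then linear in the number of runs, and that number must be of order $k$ at least.

### 3.3 Our algorithms for tuning with a judge

Both of our general algorithms use rejection sampling. Given $w:\mathcal Y\to[1,W]$, we repeat $Q$ and accept a run $y$ with probability $w(y)/W$. The accepted run has law proportional to $wQ$, and the expected number of runs is at most $W$.

**Self-play tuner.** Let $h=\alpha/2$, $T=\lceil4\log(2k)/\alpha^2\rceil$ and $\kappa=1/(hT)$. For $t=1,\dots,T$, sample $y_t$ from
$$P_t(y)\propto\big(\min\{v_t(y),2k\}+\kappa\big)\,Q(y),\qquad v_t(y)=\prod_{s<t}\big(1+hJ(y,y_s)\big).$$
Return a uniformly random $y_t$. Each round favours runs that beat the earlier choices.

**Equilibrium tuner.** Let $\beta=2\log k/\alpha$. For a distribution $P$, define the distribution
$$\Gamma_Q(P)(y)\propto Q(y)\,e^{\beta J(y,P)}.$$
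An *equilibrium of $Q$* is a fixed point of $\Gamma_Q$. One exists by Brouwer's theorem, and Lemma 8 shows that it is unique. The tuner makes $R$ pilot runs and computes the equilibrium $\hat A$ of their empirical distribution. It then returns a sample from $\Gamma_Q(\hat A)$, using fresh runs.

### 3.4 Main Results

**Theorem 3 (Upper Bound – Concentrated DP).** *For every judge, the self-play tuner is $(k,\alpha)$-competitive with budget $O(k\log^2k/\alpha^3)$. If $Q$ is $\varepsilon$-DP, then the tuner is $\frac12T\varepsilon^2$-zCDP.*

**Theorem 4 (Upper Bound – Pure DP and KL).** *Let $\varepsilon\in(0,1]$. For a suitable $R$ and every judge, the equilibrium tuner is $(k,\alpha)$-competitive with budget $(k^{1/\alpha}/\varepsilon)^{O(1)}$. If $Q$ is $\varepsilon$-DP, then the tuner is both*
$$\Big(3+\frac{4\log k}{\alpha}\Big)\varepsilon\text{-DP}\qquad\text{and}\qquad(1,\varepsilon^2)\text{-RDP}.$$

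The KL bound involves neither $k$ nor $\alpha$. One might hope that this extends to small orders $\lambda>1$. The next theorem shows that it extends to none of them.

**Theorem 5 (Lower Bound).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $0<\varepsilon\le\alpha\le1/36$, $N\ge3$, $\lambda\in(1,\infty]$ and $\tau=\min\{1,\lambda\varepsilon/\alpha\}$. If $\lambda=\infty$, assume $k\ge C_0$. Otherwise assume*
$$\tau^2\log k\ \ge\ C_0\,\frac{\lambda}{\lambda-1}\,\log\frac{\log N}{\alpha\tau}.\tag{2}$$
*Then there are an $\varepsilon$-DP algorithm $Q$ and a judge with values in $\{-1,0,1\}$ on which every $(k,\alpha)$-competitive, $(\lambda,\varepsilon')$-RDP tuner with budget $N$ has*
$$\varepsilon'\ge c_0\,\tau\,\frac\varepsilon\alpha\,\log k .$$

The proof uses the budget only through (1). It therefore also covers tuners that know $Q$ and consult the raw data when choosing a run. Combining the three theorems gives the optimal rate.

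**Corollary 6.** *Fix $0<\varepsilon\le\alpha\le1/36$ and $\lambda\in(1,\infty]$. Let $N=N(k)$ be large enough for Theorems 3 and 4, with $\log\log N=o(\log k)$ if $\lambda<\infty$. For all sufficiently large $k$, the best order-$\lambda$ guarantee that a $(k,\alpha)$-competitive tuner with budget $N$ can offer for all judges and all $\varepsilon$-DP base algorithms is*
$$\Theta\left(\min\left\{\frac{\lambda\varepsilon^2}{\alpha^2},\ \frac{\varepsilon}{\alpha}\right\}\log k\right),$$
*where the implied constants are absolute.*

**Averages of Rankings.** Call $J$ an *average of rankings* if $J(y,z)=\mathbb E_\varphi[\operatorname{sign}(\varphi(y)-\varphi(z))]$ for a random score function $\varphi:\mathcal Y\to\mathbb R$. This describes a random rater from a population, or a random benchmark from a suite. Such judges can still have cycles.

**Theorem 7 (Upper Bound – Averages of Rankings).** *There is a tuner that, for every average of rankings, is $(k,\alpha)$-competitive with budget $(k/\alpha)^{O(1/\alpha^2)}$. If $Q$ is $\varepsilon$-DP, then this tuner is $6\lceil32\pi/\alpha^2\rceil\varepsilon$-DP.*

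In contrast, every judge with values in $\{-1,0,1\}$ is the *majority* relation of some set of rankings (McGarvey, 1953). So asking a random rater costs a factor independent of $k$, while asking for a majority verdict can cost $\log k$.

Theorems 3 and 4 are proved in Appendix B, Theorem 7 in Appendix C, and Theorem 5 in Appendix D. Appendix E treats zCDP base algorithms.

### 3.5 Generic Stability Bound for Any Judge

Theorem 4 rests on the following lemma.

**Lemma 8 (Stability of the Equilibrium).** *Let $\beta>0$. Let $Q,Q'$ be distributions with a common support on which $|\log(Q/Q')-b|\le\varepsilon$ for some constant $b$. Then any equilibria $A$ of $Q$ and $A'$ of $Q'$ satisfy*
$$\|A-A'\|_1\le2\tanh(\varepsilon/2),\qquad \mathrm D_1(A\|A')+\mathrm D_1(A'\|A)\le2\varepsilon\tanh(\varepsilon/2),$$
*and $|\log(A/A')|\le2(1+\beta)\varepsilon$.*

The first two bounds do not depend on $\beta$, and they equal the values for a single run of binary randomized response. The reason is that the judge's contribution to the symmetrized KL divergence is $\beta J(A-A',A-A')$, which is zero. This is the monotonicity of zero-sum games that is normally used to prove uniqueness of regularized equilibria. It controls only averages. Large privacy losses can still occur with small probability, and every order $\lambda>1$ detects them.

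## 4 Conclusion

The constant-factor guarantees for private tuning depend on how the models are compared. They hold for a total order and, for fixed $\alpha$, for an average of rankings. For an arbitrary judge they survive only at Rényi order one, and at all higher orders the cost is logarithmic in the number of runs we compete with.

**Limitations.** Our hard instances are constructed, and the constants in Theorem 5 are poor. We assume that the judge does not access private data and that the tuner returns a run made on the true dataset. Only the self-play tuner has a budget nearly linear in $k$. We do not know whether the $1/\alpha^2$ in Theorem 7 is optimal, or whether $N$ can be removed from condition (2).

## Reproducibility & Ethics Statements

All results are theoretical, and the proofs are in the appendices. No data was used.

## References

- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
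- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. ALT, 2021.
- M. Charikar, P. Ramakrishnan, and K. Wang. Approximately dominating sets in elections. arXiv:2504.20372, 2025.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.
- C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. COLT, 2000.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. COLT, 2015.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
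- P. Fishburn. Probabilistic social choice based on simple voting comparisons. Review of Economic Studies, 1984.
- M. Gaboardi, E. Gallego Arias, J. Hsu, A. Roth, and Z. S. Wu. Dual query: Practical private query release for high dimensional data. ICML, 2014.
- B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Operations Research Letters, 1995.
- T. Koriyama and T. Liang. A Markov chain approach to preference alignment. arXiv:2606.22652, 2026.
- A. Koskela, R. Redberg, and Y.-X. Wang. Privacy profiles for private selection. arXiv:2402.06701, 2024.
- J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.
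- D. McGarvey. A theorem on the construction of voting paradoxes. Econometrica, 1953.
- I. Mironov. Rényi differential privacy. CSF, 2017.
- R. Munos et al. Nash learning from human feedback. ICML, 2024.
- N. Papernot and T. Steinke. Hyperparameter tuning with Renyi differential privacy. ICLR, 2022.
- A. Saha and H. Asi. DP-Dueling: Learning from preference feedback without compromising user privacy. arXiv:2403.15045, 2024.
- S. Sakaue, K. Fujii, S. Kumabe, and Y. Yoshida. Sensitivity and differential privacy in metric voting with distortion below three. arXiv:2607.26388, 2026.
- K. Talwar. Privacy-computation trade-offs in private repetition and metaselection. arXiv:2410.19012, 2024.
- R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## A Further Background

### A.1 Standard Facts

We use two facts about privacy. First, $\varepsilon$-DP implies $\frac12\varepsilon^2$-zCDP, and zCDP parameters add under adaptive composition (Bun & Steinke, 2016). Second, if $\mathrm D_\lambda(P\|P')\le\varepsilon'$, then every event $E$ satisfies (Mironov, 2017, Proposition 10)
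$$P(E)\le\big(e^{\varepsilon'}P'(E)\big)^{1-1/\lambda}.\tag{3}$$

Call $Z$ *$\sigma^2$-subgaussian* if $\mathbb E e^{t(Z-\mathbb EZ)}\le e^{t^2\sigma^2/2}$ for all real $t$. By Hoeffding's lemma, this holds when $Z$ lies in an interval of length $2\sigma$. If $Z$ is $\sigma^2$-subgaussian under $P$, and $P'\le NP$, then
$$\mathbb E_{P'}Z\ge\mathbb E_PZ-\sigma\sqrt{2\log N}.\tag{4}$$
Indeed, Jensen's inequality gives $e^{t(\mathbb E_PZ-\mathbb E_{P'}Z)}\le Ne^{t^2\sigma^2/2}$, and we optimize over $t>0$.

### A.2 Competitiveness for a Total Order

Let $J(y,z)=\operatorname{sign}(y-z)$, and let $U$ be an upper set with $Q(U)\ge1/k$. The challenger $B=Q(\cdot\mid U)$ has $J(B,A)\ge1-2A(U)$. So a competitive tuner lands in $U$ with probability at least $(1-\alpha)/2$.

Conversely, let $A$ return the best of $K$ runs, where $K\ge1$ is geometric with mean $1/\gamma=4k/\alpha^2$. This is $3\varepsilon$-DP (Liu & Talwar, 2019). Put $u=\alpha/(2k)$. The outputs $z$ with $Q(\ge z)\le u$ have total $Q$-mass at most $u$. Any other $z$ beats all $K$ runs with probability at most $\mathbb E(1-u)^K\le\gamma/u$. Hence $J(B,A)\le ku+\gamma/u=\alpha$ for all $B\le kQ$.

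## B Proofs from Section 3

Throughout, $Q=Q(x)$ and $Q'=Q(x')$ for neighbours $x,x'$, except in Lemma 8, where they are arbitrary.

### B.1 The Self-Play Tuner

The first part of the next lemma is the bounded-range argument of Cesar & Rogers (2021). The second part is needed only in Appendix E.

**Lemma 9.** *Fix $w:\mathcal Y\to[1,W]$ and consider the algorithm that samples from $P\propto wQ(x)$. If $Q$ is $\varepsilon$-DP, then it is $\frac12\varepsilon^2$-zCDP. If $Q$ is $\rho$-zCDP with $\rho\le1$, then it is $O(\rho\log(2W))$-zCDP.*

*Proof.* Let $L=\log(Q/Q')$ and $P'\propto wQ'$. Then $P/P'=e^L\,\mathbb E_Pe^{-L}$. If $L$ is $\sigma^2$-subgaussian under $P$, it follows that
$$\mathrm D_\lambda(P\|P')=\frac{\log\mathbb E_Pe^{(\lambda-1)L}}{\lambda-1}+\log\mathbb E_Pe^{-L}\le\frac{\lambda\sigma^2}2 .$$
In the first case $|L|\le\varepsilon$, so we may take $\sigma=\varepsilon$.

In the second case, for $t\ge0$ we have $\mathbb E_Qe^{t(L-\rho)}\le e^{t^2\rho}$ and $\mathbb E_Qe^{-tL}\le e^{t^2\rho}$. The former is the bound on $\mathrm D_{1+t}(Q\|Q')$. The latter follows from the bound on $\mathrm D_t(Q'\|Q)$ for $t>1$, and from Jensen's inequality for $t\le1$. Since $P\le WQ$, Chernoff's bound gives $P(|L|>\rho+u)\le2We^{-u^2/(4\rho)}$. As $\rho\le\sqrt\rho$, this implies $P(|L|>u)\le2e^{-u^2/(C\rho\log(2W))}$ for an absolute constant $C$. Such a tail bound makes $L$ $O(\rho\log(2W))$-subgaussian (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). ∎

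*Proof of Theorem 3.* Given $y_1,\dots,y_{t-1}$, round $t$ reweights $Q$ by a fixed function whose values are within a factor $W=1+2k/\kappa=1+\alpha kT$ of each other. So the budget is $TW$, and the privacy claim follows from Lemma 9 and composition.

For competitiveness, define $\psi(v)=v$ for $v\le2k$, and $\psi(v)=2k(1+\log\frac v{2k})$ for $v>2k$. This function is concave, and $v\psi'(v)=\min\{v,2k\}$. Hence
$$\psi(v_{t+1}(y))\le\psi(v_t(y))+h\min\{v_t(y),2k\}\,J(y,y_t).$$
Let $\Psi_t=\mathbb E_{y\sim Q}\,\psi(v_t(y))$. We have $\min\{v_t,2k\}Q=Z_tP_t-\kappa Q$, where $Z_t$ normalizes $P_t$. Conditioned on the first $t-1$ rounds, therefore,
$$\mathbb E[\Psi_{t+1}]-\Psi_t\le h\big(Z_tJ(P_t,P_t)-\kappa J(Q,P_t)\big)\le h\kappa=1/T,$$
because $J(P_t,P_t)=0$. Since $\Psi_1=1$, we obtain $\mathbb E\Psi_{T+1}\le2$.

Let $B\le kQ$ and draw $y\sim B$ independently of the tuner. As $\psi\ge0$, we have $\mathbb E\,\psi(v_{T+1}(y))\le2k$. The inequality $\psi(v)\ge2k(1+\log\frac v{2k})$ holds for all $v>0$, so $\mathbb E\log v_{T+1}(y)\le\log(2k)$.

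On the other hand, $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, so $\mathbb E\log v_{T+1}(y)\ge hT\,J(B,A)-h^2T$. Thus $J(B,A)\le h+\log(2k)/(hT)\le\alpha$. ∎

### B.2 The Equilibrium Tuner

*Proof of Lemma 8.* Let $L=\log(Q/Q')-b$. The two fixed-point equations give
$$\log\frac{A(y)}{A'(y)}=L(y)+\beta J(y,A-A')+b'\tag{5}$$
for a constant $b'$. Multiply by $A(y)-A'(y)$ and sum over $y$. The constant contributes nothing, and $J(A-A',A-A')=0$ by antisymmetry. Writing $t=\frac12\|A-A'\|_1$, we get
$$\Sigma:=\mathrm D_1(A\|A')+\mathrm D_1(A'\|A)=\sum_y\big(A(y)-A'(y)\big)L(y)\le2\varepsilon t .$$

Let $\delta=|A-A'|/(A+A')$. Under the distribution $(A+A')/2$, the mean of $\delta$ is $t$ and the mean of $2\delta\log\frac{1+\delta}{1-\delta}$ is $\Sigma$. This function of $\delta$ is convex, so $\Sigma\ge2t\log\frac{1+t}{1-t}$. Hence $t\le\tanh(\varepsilon/2)$, which proves the first two bounds.

In particular $\|A-A'\|_1\le\varepsilon$, so the non-constant part of (5) is at most $(1+\beta)\varepsilon$ in absolute value. The left side of (5) is nonnegative somewhere and nonpositive somewhere. Therefore $|b'|\le(1+\beta)\varepsilon$, and the third bound follows. ∎

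It remains to check that the pilot runs approximate the equilibrium. A crude estimate suffices.

**Lemma 10.** *Let $A$ be the equilibrium of $Q$, let $\tilde A$ be the output distribution of the equilibrium tuner, and let $\xi\in(0,1)$. For some $R=(e^\beta/\xi)^{O(1)}$ that does not depend on $Q$ or $J$, we have $|\tilde A/A-1|\le\xi/2$ on the support of $Q$.*

*Proof.* Let $w=A/Q$, which takes values in $[e^{-2\beta},e^{2\beta}]$. Let $z_1,\dots,z_R$ be the pilot runs and $\hat Q$ their empirical distribution. Put $\bar A\propto w\hat Q$ and
$$\Delta(y):=J(y,\bar A)-J(y,A)=\frac{\sum_tw(z_t)\big(J(y,z_t)-J(y,A)\big)}{\sum_tw(z_t)} .$$
The denominator is at least $Re^{-2\beta}$. For fixed $y$, the terms of the numerator are independent, centred, and bounded by $2e^{2\beta}$. For $y=z_s$ the same holds after conditioning on $z_s$ and setting aside term $s$. By Hoeffding's inequality and a union bound, every fixed $y_0$ satisfies
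$$\mathbb E\max_{y\in\{y_0,z_1,\dots,z_R\}}|\Delta(y)|\le\omega:=O\big(e^{4\beta}\sqrt{\log R/R}\big).$$

Now $\bar A\propto\hat Q\,e^{-\beta\Delta}\,e^{\beta J(\cdot,\bar A)}$, so $\bar A$ is the equilibrium of the distribution proportional to $\hat Qe^{-\beta\Delta}$. Lemma 8 gives $\|\hat A-\bar A\|_1\le\beta\max_s|\Delta(z_s)|$. Thus $\eta(y):=|J(y,\hat A)-J(y,A)|$ has $\mathbb E\,\eta(y)\le(1+\beta)\omega$ for every fixed $y$.

The density $\Gamma_Q(P)/Q$ is a ratio of two numbers in $[e^{-\beta},e^\beta]$. When $P$ changes from $A$ to $\hat A$, the numerator changes by at most $\beta e^\beta\eta(y)$ and the denominator by at most $\beta e^\beta\,\mathbb E_Q\eta$. Since $\tilde A=\mathbb E\,\Gamma_Q(\hat A)$ and $w\ge e^{-2\beta}$, we get $|\tilde A/A-1|\le2\beta(1+\beta)e^{6\beta}\omega$. This is at most $\xi/2$ for $R$ as stated. ∎

*Proof of Theorem 4.* Apply Lemma 10 with $\xi=\varepsilon^4/(90(1+\beta))$. Then $|\log(\tilde A/A)|\le\xi$ and $\|\tilde A-A\|_1\le\xi/2$. The budget is $R+e^{2\beta}=(k^{1/\alpha}/\varepsilon)^{O(1)}$.

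The equilibrium satisfies $\beta J(y,A)=\log\frac{A(y)}{Q(y)}+\log Z$ for a constant $Z$. Averaging under $A$ gives $\log Z=-\mathrm D_1(A\|Q)\le0$. Averaging under $B\le kQ$ then gives
$$\beta J(B,A)\le\mathrm D_1(B\|Q)-\mathrm D_1(B\|A)\le\log k .$$
Since $\xi\le1/\beta\le\alpha$, we get $J(B,\tilde A)\le\alpha/2+\xi/2\le\alpha$.

By Lemma 8, $|\log(\tilde A/\tilde A')|\le2(1+\beta)\varepsilon+2\xi\le(3+2\beta)\varepsilon$. Moreover,
$$\sum_y(\tilde A-\tilde A')\log\frac{\tilde A}{\tilde A'}\le\sum_y(A-A')\log\frac A{A'}+2(1+\beta)\varepsilon\xi+4\xi\le2\varepsilon\tanh\frac\varepsilon2+\frac{\varepsilon^4}{15}.$$
This is at most $\varepsilon^2$, because $\tanh u\le u-0.3u^3$ on $[0,1/2]$. The left side bounds the KL divergence in both directions. ∎

## C Conditional Sampling of Committees

For an average of rankings, a small committee of runs can stand in for a maximal lottery. We select a committee by making it survive a negative binomial number of challenges. This adapts the conditional sampling and random repetition of Liu & Talwar (2019) and Papernot & Steinke (2022).

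Let $s=\lceil32\pi/\alpha^2\rceil$, $v=\alpha/(4k)$ and $\mu=8/v^2$. We identify a committee $S\in\mathcal Y^s$ with the uniform distribution on its entries. One trial proceeds as follows.

1. Draw a committee $S$ of $s$ runs.
2. Draw $K$ from the negative binomial distribution with $\mathbb E\,t^K=(1+\mu(1-t))^{-2s}$.
3. Draw $K$ further runs, and accept $S$ if each such run $z$ has $J(z,S)\le\alpha/2$.

The tuner repeats trials until one accepts, and returns a random member of the accepted committee.

*Proof of Theorem 7.* Let $V(S)=Q\{z:J(z,S)>\alpha/2\}$. The accepted committee has law proportional to
$$Q^{\otimes s}(S)\,(1+\mu V(S))^{-2s}.$$
Between neighbouring datasets, the first factor changes by a ratio of at most $e^{s\varepsilon}$ and the second by at most $e^{2s\varepsilon}$. After normalization the tuner is $6s\varepsilon$-DP.

Next we bound the acceptance probability. By the minimax theorem and antisymmetry, some distribution $P\le\mu Q$ has $J(B,P)\le0$ for all $B\le\mu Q$. The set $U=\{z:J(z,P)>0\}$ has $Q(U)<1/\mu$, since otherwise $B=Q(\cdot\mid U)$ would violate this.

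Following Charikar et al. (2025), draw $S\sim P^{\otimes s}$. For each score function $\varphi$, let $D_\varphi$ be the Kolmogorov distance between the laws of $\varphi$ under $S$ and under $P$. Then $\max_z|J(z,S)-J(z,P)|\le2\,\mathbb E_\varphi D_\varphi$. The inequality $\mathbb P[D_\varphi>t]\le2e^{-2st^2}$ (Massart, 1990) shows that this maximum has mean at most $\sqrt{2\pi/s}\le\alpha/4$. With probability at least $1/2$ it is at most $\alpha/2$, and in that case $V(S)\le Q(U)<1/\mu$.

Committees with $V(S)<1/\mu$ therefore have $Q^{\otimes s}$-mass at least $\frac12\mu^{-s}$. So a trial accepts with probability at least $\frac12(4\mu)^{-s}$. A trial makes $s+2s\mu$ runs in expectation, which gives the budget.

The accepted committee has $V(S)>v$ with probability at most $2(4\mu)^s(\mu v)^{-2s}=2^{1-s}\le\alpha/4$. Otherwise every $B\le kQ$ has $J(B,S)\le\alpha/2+kv=3\alpha/4$. Hence $J(B,A)\le\alpha$. ∎

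## D Negative Results

### D.1 Why a competitive tuner must reveal a record.

*Proof of Proposition 1.* For $y=(i,r,j,c)$, let $\mathrm{agr}(y)$ be the fraction of coordinates on which $r$ and $x_i$ agree, and let $H(y)=\frac1n\sum_a\mathbb I[c_a=x_{aj}]$. Let $B$ be $Q(x)$ conditioned on a perfect guess. Then $B\le kQ(x)$ and
$$J(B,y)=H(y)-\theta\,\mathrm{agr}(y)-\frac{1-\theta}q .$$
Under $Q(x)$, the variable $H$ has mean $\theta+\frac{1-\theta}q$ and is $\frac1{4n}$-subgaussian. By (1), (4) and competitiveness, every dataset satisfies
$$\mathbb E_{A(x)}[\mathrm{agr}]\ge1-\frac{\alpha+\sqrt{\log N/(2n)}}{\theta}.$$

Now let $x$ be uniformly random, and let $x^a$ be $x$ with row $a$ resampled. Then $x^a$ is uniform and independent of $x_a$. Measuring agreement against $x$ throughout, privacy gives
$$\mathbb E_x\mathbb E_{A(x)}\big[q^{d\cdot\mathrm{agr}}\big]\le e^{\varepsilon'}\sum_a\mathbb E_{x,x^a}\mathbb E_{A(x^a)}\big[\mathbb I[i=a]\,q^{d\cdot\mathrm{agr}}\big]=e^{\varepsilon'}(2-1/q)^d .$$
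By Jensen's inequality, $\varepsilon'\ge\mathbb E[\mathrm{agr}]\log k-d\log2$. Finally, $d\log2=\log k/\log_2q$. ∎

### D.2 Tightness at every Rényi order.

To obtain the right dependence on $\varepsilon$, $\alpha$ and $\lambda$, we replace each person in Section 2 by a group. The tuner must then output a vector correlated with some group's mean, and fingerprinting traces that vector to a block of individuals.

*Proof of Theorem 5.* Set
$$d=\lfloor\log_2k\rfloor,\quad\theta=18\alpha,\quad m=\Big\lceil\frac{2\log N}{\alpha^2}\Big\rceil,\quad\ell=\Big\lfloor\min\Big\{\lambda,\frac\alpha\varepsilon\Big\}\Big\rfloor,\quad G=\Big\lceil\frac{72\alpha}{\varepsilon\ell}\Big\rceil .$$
Then $\theta\le1/2$, $\tau/2\le\ell\varepsilon/\alpha\le\tau$, and $G\le146/\tau$.

**The instance.** Records lie in $\{\pm1\}^d$. The dataset consists of $m$ groups of $G\ell$ records each, and $\bar x_a\in[-1,1]^d$ denotes the mean of group $a$. A run outputs $(i,r,j,c)$, where $(i,r,j)$ is uniform on $[m]\times\{\pm1\}^d\times[d]$. Given $j$, the signs $c_1,\dots,c_m$ are independent with $\mathbb Ec_a=\theta\bar x_{aj}$. The judge is
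$$J(y,y')=\tfrac12\big(r_{j'}c'_i-r'_jc_{i'}\big).$$
Changing a record affects one $c_a$. Both of its probabilities are at least $1/4$, and they move by at most $\theta/(G\ell)\le\varepsilon/4$. So $Q$ is $\varepsilon$-DP.

We draw the data as follows. Each group $a$ independently receives a uniform $p_a\in[-1,1]^d$. Given $p_a$, draw $u_{a,1},\dots,u_{a,G}\in\{\pm1\}^d$ with all coordinates independent and $\mathbb Eu_{a,b}=p_a$. Block $(a,b)$ of the dataset consists of $\ell$ copies of $u_{a,b}$. Expectations below include this randomness, and $(i,r,j,c)$ denotes the tuner's output.

**The output correlates with a group.** Let $B$ be like $Q(x)$, except that its guess is the record of a random member of the chosen group. Then $B\le2^dQ(x)\le kQ(x)$ and
$$2J(B,y)=H(y)-\frac\theta d\langle r,\bar x_i\rangle,\qquad H(y)=\frac1m\sum_a\bar x_{aj}c_a .$$
Under the joint law of $x$ and a single run, $H$ is an average of $m$ independent terms in $[-1,1]$. Each has mean $\theta\,\mathbb E\bar x_{aj}^2\ge\theta\,\mathbb Ep_{aj}^2=6\alpha$. By (1), the joint law of $x$ and the tuner's output is at most $N$ times this law. So (4) gives $\mathbb EH\ge6\alpha-\sqrt{2\log N/m}\ge5\alpha$ for the tuner. Competitiveness now yields
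$$\mathbb E\langle r,\bar x_i\rangle\ge\frac{(5\alpha-2\alpha)d}{\theta}=\frac d6 .$$

**The output correlates with a block.** Laplace's rule of succession gives $\mathbb E[p_a\mid x]=\frac G{G+2}\bar x_a$. The output is independent of $p$ given $x$. Hence
$$\frac1G\sum_b\mathbb E\langle r,u_{i,b}-p_i\rangle=\frac2{G+2}\,\mathbb E\langle r,\bar x_i\rangle\ge\frac d{9G}.$$
Fix a $b$ whose term is at least $d/(9G)$, and define the events
$$E_a=\Big\{i=a\ \text{ and }\ \langle r,u_{a,b}-p_a\rangle\ge\frac d{18G}\Big\}.$$
The inner product never exceeds $2d$, so
$$\sum_a\mathbb P[E_a]\ge\frac1{36G}.\tag{6}$$

**Resampling the block.** Fix $a$. Let $x^{(0)}$ be $x$ with block $(a,b)$ redrawn from $p_a$. Restore the original records one at a time, obtaining a path of neighbours $x^{(0)},\dots,x^{(\ell)}=x$. Let $\pi_t$ be the probability of $E_a$ when the tuner runs on $x^{(t)}$, with $E_a$ still defined by the original $u_{a,b}$. Thus $\pi_\ell=\mathbb P[E_a]$.

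The dataset $x^{(0)}$ has the same law as $x$, and it is independent of $u_{a,b}$ given $p$. Hoeffding's inequality gives
$$\pi_0\le\mathbb P[i=a]\,e^{-F},\qquad F:=\frac d{648G^2}.$$
Note that $F\ge c_1\tau^2\log k$ for an absolute constant $c_1>0$.

If $\lambda=\infty$, then $\pi_\ell\le e^{\ell\varepsilon'}\pi_0$. Summing over $a$ and using (6) gives $\ell\varepsilon'\ge F-\log(36G)$. Here $\tau=1$ and $G\le146$, so $\ell\varepsilon'\ge F/2$ once $k\ge C_0$.

If $\lambda<\infty$, use (6) to choose $a$ with $\pi_\ell\ge1/(36Gm)$, and let $\nu=1-1/\lambda$. By (3) and Jensen's inequality, $\pi_{t+1}\le(e^{\varepsilon'}\pi_t)^\nu$. Iterating this, as in Talwar (2024), gives $\log\pi_\ell\le\nu^\ell\log\pi_0+\ell\nu\varepsilon'$. Since $\ell\le\lambda$, we have $\nu^{\ell-1}\ge1/e$, and so
$$\ell\varepsilon'\ge\frac Fe-\frac\lambda{\lambda-1}\log(36Gm).$$
We have $36Gm\le\big(\frac{\log N}{\alpha\tau}\big)^5$, so (2) with a large enough $C_0$ gives $\ell\varepsilon'\ge F/(2e)$.

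In both cases, $1/\ell\ge\varepsilon/(\alpha\tau)$ yields $\varepsilon'\ge\frac{c_1}{2e}\,\tau\,\frac\varepsilon\alpha\log k$. ∎

## E Extending our Results to Concentrated DP

If the base algorithm is only zCDP, a second logarithm appears, and it is necessary.

**Theorem 11.** *If $Q$ is $\rho$-zCDP with $\rho\le1$, then the self-play tuner is $O(\rho\log k\log(k/\alpha)/\alpha^2)$-zCDP.*

*Conversely, let $\alpha\le1/36$, $0<\rho\le\alpha^2/\log k$, $N\ge3$ and $k\ge((\log N)/\alpha)^C$, for a large absolute constant $C$. Then there are a $\rho$-zCDP base algorithm and a judge on which every $(k,\alpha)$-competitive, $\rho'$-zCDP tuner with budget $N$ has $\rho'=\Omega(\rho\log^2k/\alpha^2)$.*

*Proof.* The upper bound follows from the second part of Lemma 9 with $W=1+\alpha kT$, composed over $T$ rounds.

For the lower bound, put $\varepsilon=\frac12\sqrt{\rho\log k}\le\alpha$ and $p=k^{-1/2}$. Take $Q$ and $J$ from Theorem 5, with $\sqrt k$ in place of $k$, $N+1$ in place of $N$, and order $\lambda_0=2\alpha/\varepsilon$. Then $\tau=1$, and (2) holds by our assumption on $k$. Let $\tilde Q$ run $Q$ with probability $p$ and otherwise output $\bot$. Set $J(y,\bot)=1$ for all $y\ne\bot$.

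We first check that $\tilde Q$ is $\rho$-zCDP. Fix $\lambda>1$ and let $u=(\lambda-1)\mathrm D_\lambda(Q\|Q')$. Then $u\le\frac12\lambda(\lambda-1)\varepsilon^2$, $u\le(\lambda-1)\varepsilon$, and
$$(\lambda-1)\mathrm D_\lambda(\tilde Q\|\tilde Q')=\log\big(1+p(e^u-1)\big).$$
If $u\le\frac12\log(1/p)$, this is at most $pue^u\le\sqrt p\,u$. Otherwise it is at most $u\le2u^2/\log(1/p)$. In both cases it is at most $\lambda(\lambda-1)\cdot2\varepsilon^2/\log(1/p)=\lambda(\lambda-1)\rho$.

Let $\tilde A$ be a tuner for $\tilde Q$ as in the statement. Let $A$ run $\tilde A$ and replace an output $\bot$ by a fresh run of $Q$. Then $A\le(N+1)Q$, and $A$ is $(\rho'+\varepsilon^2/2)$-zCDP. Every $B\le\sqrt k\,Q$ satisfies $B\le k\tilde Q$, so $J(B,A)\le J(B,\tilde A)\le\alpha$. Theorem 5 now gives
$$\lambda_0\Big(\rho'+\frac{\varepsilon^2}2\Big)\ge\frac{c_0\varepsilon}{2\alpha}\log k .$$
Hence $\rho'\ge\varepsilon^2\big(\frac{c_0\log k}{4\alpha^2}-\frac12\big)=\Omega(\rho\log^2k/\alpha^2)$. ∎
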